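# Counting Rotations: The Number of Data Features Needed to Localize a Semi-Algebraic Object

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC-dimension analysis of model-based recognition shows that O(ε⁻¹ log(1/ε)) random data features localize a known semi-algebraic object with error ε, and it charges every pose parameter alike. We ask which parameters must really be paid for. For every semi-algebraic group of affine transformations, the best interpreter needs (κ+o(1)) ε⁻¹ ln(1/ε) features in the worst case, where κ is the dimension of a maximal compact subgroup. Only rotations contribute to this term, and in their absence the logarithm disappears. If every hypothesis consistent with the data must be accurate, the constant remains κ for volume preserving groups, and jumps to the dimension of the group otherwise. For contours of 3D objects seen in perspective, the constant for consistent hypotheses is exactly 6, twice its value for data taken in space.

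## Introduction

Lindenbaum and Ben-David bounded the number of randomly placed features after which every pose that fits the data is nearly correct (Lindenbaum and Ben-David 94). For an object described by k polynomials of degree m, and a fixed confidence, their bound is O(ε⁻¹ log(km) log(1/ε)). The transformations enter it only as a list of real parameters.

A simple example suggests that the parameters are not alike. Take a ring with a gap occupying a fraction 3ε of it, and rotate it by an unknown angle. To find the gap one must hit every other place where it might be, which takes on the order of ε⁻¹ log(1/ε) features. Now take a straight bar with a gap, and translate it. The gap cannot move unless the ends of the bar move too, and O(1/ε) features are enough.

We show that this difference governs all semi-algebraic objects and all semi-algebraic groups of affine maps. The table gives the resulting constant in front of ε⁻¹ ln(1/ε) for some classes of poses in ℝ³. An entry 0 means that Θ(1/ε) features are needed.

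| Poses | Parameters | Best interpreter | Every consistent hypothesis |
|---|---|---|---|
| translations | 3 | 0 | 0 |
| translations and uniform scalings | 4 | 0 | 4 |
| rigid motions | 6 | 3 | 3 |
| similarities | 7 | 3 | 7 |
| volume preserving affine maps | 11 | 3 | 3 |
| all affine maps | 12 | 3 | 12 |
| rigid motions, contour seen in perspective | 6 | not determined | 6 |

Like the original bound, these are worst-case statements over the objects of a given degree. The hardest object depends on ε.

The closest earlier results are the VC-dimension and entropy bounds for localization in (Goldberg and Jerrum 95), (Ben-David and Lindenbaum 98) and (Lindenbaum and Ben-David 99). For general set systems, the leading constant in the ε-net theorem was studied in (Komlós et al. 92), whose sampling argument we use. The optimal PAC learner of (Hanneke 16) avoids the logarithm, but does not help here: all our examples are positive, so the whole space is already a perfect classifier.

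It is also known that log(1/ε) may be replaced by the logarithm of Alexander's capacity, or disagreement coefficient (Giné and Koltchinskii 06); see (Kupavskii and Zhivotovskiy 20). This coefficient is bounded for a fixed, sufficiently smooth problem (Friedman 09). Our main geometric step bounds it uniformly over all objects of a given degree, however thin or elongated, when the group is triangular. Our lower bounds use the familiar fact that a random sample leaves large gaps, as in (Janson 87).

We first collect the sampling tools and describe the model, then treat groups of transformations, and finally turn to perspective projection.

## Random samples and traces

A *trace* of a family 𝓕 on points x₁,…,x_M is a set {i : x_i ∈ F} with F ∈ 𝓕. In the following three standard lemmas, points are drawn independently from a probability measure μ. The families to which we apply them are definable in the sense of Fact 3 below, so all events are measurable.

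**Lemma 1.** *Let every member of 𝓕 have measure at least p. Let y = Np ≥ 2 and M = N⌈y⌉. The probability that N points miss some member is at most 15e^{−y} times the expected number of traces on M points.*

**Proof:** Put L = ⌈y⌉ and j = ⌊(L−1)y⌋, and draw M points. Suppose the first N miss F. With probability at least 1/2 the others place at least j points in F, since a binomial median is at least the integer part of the mean. Under a random reordering of the points, a given trace of size at least j avoids the first N positions with probability at most (1−1/L)^j ≤ e^{2−y}. Sum over the traces and use 2e² < 15. □

In particular, if there are always at most bM^D traces on M points, the probability of a miss is at most

$$15\,b\,(2y^2/p)^D e^{-y}. \tag{1}$$

**Lemma 2.** *Let every member of 𝓕 have measure at most p, and let there be at most Π traces on any 2M points. If ℓ ≥ 8Mp, the probability that some member contains at least ℓ of M points is at most 2Πe^{−ℓ/6}.*

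**Proof:** Suppose F contains a ≥ ℓ of the points. By Markov's inequality, with probability at least 1/2 it contains b ≤ ℓ/4 points of a second sample of size M, and then a−b ≥ 3(a+b)/5. Swap corresponding points of the two samples at random. For a fixed trace of size a+b ≥ ℓ, Hoeffding's inequality bounds the probability of the last inequality by e^{−9(a+b)/50} ≤ e^{−ℓ/6}. □

**Lemma 3.** *Let J sets have measures at most p ≤ 1/2 and pairwise intersections of measure at most η. The probability that N points hit all of them is at most*

$$J^{-1}(1-p)^{-N}+(1+4\eta)^N-1 .$$

**Proof:** Let Z count the missed sets, so that 𝔼Z ≥ J(1−p)^N. Two sets of measures p₁ and p₂ are both missed with probability at most (1−p₁−p₂+η)^N ≤ [(1−p₁)(1−p₂)(1+4η)]^N. Hence 𝔼Z² ≤ 𝔼Z + (1+4η)^N(𝔼Z)². Apply Chebyshev's inequality. □

## The localization task

### Data and hypotheses

Every pose of a known model determines an *observable object*, a subset of ℝⁿ of finite positive volume. The data features are drawn independently and uniformly from the true observable object. A pose is *consistent* if its observable object contains all of them.

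For a model A and a group G of affine maps, the observable objects are the sets gA, g ∈ G. In the edge model of (Lindenbaum and Ben-David 94) they are *extended boundaries*: open Δ-neighborhoods of the boundary, or of the projected contour, of the transformed model. Extended boundaries are treated in Corollary 1 and Theorem 3.

### Two criteria of success

Write |A| for volume. The error measure of Lindenbaum and Ben-David and its symmetric version are

$$E(A,H)=\frac{|A\setminus H|}{|A|},\qquad \rho(A,H)=\max\{E(A,H),E(H,A)\}=1-\frac{|A\cap H|}{\max(|A|,|H|)} .$$

Both are affine invariant, and they agree on sets of equal volume. The quantity ρ is the total variation distance between the uniform distributions on A and H.

**Definition 1:** Fix a class of models and a class of poses.

- N_con is the least N such that, for every model and true pose, with probability at least 1−δ every consistent pose has error E ≤ ε.
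- N_opt is the least N such that every model has an interpreter which, for every true pose, returns with probability at least 1−δ a set with error ρ ≤ ε.

The first quantity is the one bounded by Lindenbaum and Ben-David. In the second, the interpreter may be randomized and may return any set of finite positive volume. It is charged the symmetric error, since otherwise it could return a huge set.

**Lemma 4.** *Let A₁,…,A_J ⊂ B be observable objects with |A_j| ≥ (1−p)|B|. Suppose no set is within ρ-distance ε of more than L of them. An interpreter that succeeds on each of them with probability at least 3/4 needs N features, where (1−p)^{−N} ≥ 3J/(4L).*

**Proof:** Relative to a uniform sample from B, a sample from A_j has density at most (1−p)^{−N}. Each output is correct for at most L indices. So the J success probabilities sum to at most L(1−p)^{−N}. □

## The objects and transformations considered

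**Definition 2:** A set has *degree (k,m)* if it is a Boolean combination of at most k polynomial equations and inequalities of degree at most m. A *solid object* is a bounded set of this kind with positive volume.

Let n ≥ 2, and let G be a semi-algebraic group of invertible affine maps of ℝⁿ, viewed as (n+1)×(n+1) matrices. Let D ≥ 1 be its dimension, and let κ be the dimension of its maximal compact subgroups.

We assume ε, δ ≤ 1/4 and write **Λ = ln(1/ε)**. The letter c denotes positive constants that depend only on G. Constants in O(·) may also depend on k, m and δ, but never on the object or on ε.

We use four known facts. In the first two, c depends only on the data said to be fixed.

**Fact 1** (Basu et al. 96, 06). A first-order formula in a fixed number of real variables, involving k polynomials of degree at most m, is equivalent to a quantifier-free formula with at most (2km)^c polynomials of degree at most (2km)^c. On a fixed real algebraic set of dimension D, any s polynomials of degree at most m realize at most (2m)^c s^D sign patterns.

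Taking g⁻¹ as the parameter, it follows that {gA : g ∈ G} has at most (2km)^c M^D traces on M points.

**Fact 2** (Khovanskii 91; Gabrielov and Vorobjov 04). Consider polynomials of degree at most m in a fixed number of real variables and a fixed number of exponentials of real linear forms in them. A common zero set of such functions has at most (2m)^c connected components.

It follows that a Boolean combination of sign conditions on k such functions has at most (2km)^c components. Indeed, Fact 1 bounds the number of sign patterns. The set realizing one pattern is a union of components of a set on which certain f_i vanish and the product P of the others does not. That set is homeomorphic to the common zero set of these f_i and zP−1, where z is a new variable.

**Fact 3.** The volumes of the members of a semi-algebraic family of bounded sets form a function definable in the structure ℝ_{an,exp} (Comte et al. 00), which is o-minimal (van den Dries and Miller 94). In an o-minimal structure, a definable family with κ real parameters has O(M^κ) traces on M points (Aschenbrenner et al. 16, Theorem 1.1, extending results of Karpinski and Macintyre, Wilkie, and Johnson and Laskowski).

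By cell decomposition, the last bound also holds when the parameter ranges over a definable set of dimension κ.

**Fact 4** (Vinberg 61). One has G = KT, where K is a maximal compact subgroup and T is a connected semi-algebraic subgroup that is upper triangular in some real basis.

This combines the Levi and Iwasawa decompositions. It is usually stated for connected groups, and extends because K meets every component of G.

We also use two standard properties of a connected triangular group T. Each g ∈ T lies on a unique one-parameter subgroup g^s, whose generator has real eigenvalues. There is a chain of closed connected subgroups {1} = T₀ ⊂ … ⊂ T_d = T, with continuous homomorphisms χ_i : T_i → ℝ whose kernels are T_{i−1}.

## Localization under a group of transformations

**Theorem 1.** *Consider the solid objects of degree (k,m), where k ≥ 5 and m ≥ 4, with poses in G.*

1. *If κ ≥ 1, then N_opt = (κΛ + O(ln Λ))/ε as ε → 0.*
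2. *If κ = 0, then c⁻¹ ln(km/δ)/ε ≤ N_opt ≤ c ln(km/δ)/ε for all ε ≤ 1/(3km).*
3. *If G preserves volume, then N_con obeys the same estimates as N_opt.*
4. *If G does not preserve volume, then N_con = (DΛ + O(ln Λ))/ε as ε → 0.*

*The upper bounds on N_opt are attained by returning a consistent instance of nearly smallest volume.*

The proof has three steps.

- The poses in T that nearly preserve the object all keep a common large part of it covered.
- Consequently, the small error sets lie in a family of small sets with only κ parameters. Counting the traces of this family gives the upper bounds.
- An object with a thin curved slit shows that all κ parameters must be paid for.

### The common core of nearly correct poses

Fix a solid object A of degree (k,m), and put ‖g‖ = ρ(A,gA). This function is continuous, and satisfies ‖g⁻¹‖ = ‖g‖ and ‖gh‖ ≤ ‖g‖+‖h‖.

For r < 1, the affine maps with ‖g‖ ≤ r form a compact set. To see this, note first that 1−r ≤ |det g| ≤ 1/(1−r). Next, if the linear part of g has norm σ, then g⁻¹A lies in a slab of width diam(A)/σ. This slab must contain a fraction 1−r of A, which bounds σ. Finally, gA meets A, which bounds the translation.

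**Theorem 2.** *There is θ ≤ (2km)^c, with θ ≥ 1, such that for every r > 0,*

$$\Big|\bigcup_{t\in T,\ \|t\|\le r}(A\setminus tA)\Big|\le \theta r|A| .$$

The ring with a gap shows that this fails for rotations. The relevant difference is that a rotation returns to the object infinitely often, while a triangular flow does not.

**Lemma 5.** *Let g^s be a one-parameter group of affine maps, with g = g¹, and let S have finite positive volume. Suppose that for every x the set {s : g^s x ∈ S} is a union of at most q intervals. Let*

$$Y=\{x\in S:\ g^sx\notin S\text{ for some }|s|\le1\},$$

*and assume Y is measurable. Then |Y| ≤ 4q ρ(S,gS)|S|.*

**Proof:** Replacing g by g⁻¹ changes neither side, so assume det g ≥ 1. If g^j x ∈ Y for an integer j, then j lies in one of the intervals belonging to x, within distance 1 of an endpoint. There are at most 4q such integers. Thus every point of ℝⁿ belongs to at most 4q of the sets g^jY.

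Let Y_∞ consist of the x ∈ Y with g^j x ∈ S for all integers j ≥ 0. The sets g^jY_∞, j ≥ 0, lie in S, so their volumes sum to at most 4q|S|. Each has volume at least |Y_∞|. Hence |Y_∞| = 0.

Partition the rest of Y into sets Y_j, according to the least j ≥ 0 with g^{j+1}x ∉ S. Then g^jY_j ⊂ S∖g⁻¹S, and so

$$|Y|\le\sum_j|g^jY_j|\le 4q\,|S\setminus g^{-1}S|\le 4q\,\rho(S,gS)\,|S| .\qquad\square$$

**Proof of Theorem 2:** For g ∈ T write [g] = {g^s : |s| ≤ 1}. For P ⊂ T write

$$A_P=\{x: px\in A\text{ for all }p\in P\}.$$

We first check that Lemma 5 applies, with a single q ≤ (2km)^c, to every g ∈ T and every S = A_P of positive volume, where P = [g₁]⋯[g_i] and 0 ≤ i < d. For a fixed x, the set {s : g^s x ∉ A_P} is a projection of

$$\{(s_1,\dots,s_i,s):\ |s_1|,\dots,|s_i|\le1,\ \ g_1^{s_1}\cdots g_i^{s_i}g^sx\notin A\}.$$

The generators have real eigenvalues. So the entries of this matrix product are polynomials of bounded degree in the variables and in boundedly many real exponentials. Fact 2 bounds the number of components of the displayed set, hence of its projection, and hence of the complement of the projection in ℝ. The sets A_P are measurable because they are definable.

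Put C_i = (7q)^{2i}. We prove the following by induction on i.

> If r < 1/C_i, there is a product P_i = [g₁]⋯[g_i] that contains {t ∈ T_i : ‖t‖ ≤ r} and satisfies |A∖A_{P_i}| ≤ C_i r|A|.

For i = 0 take P₀ = {1}. For i ≥ 1, choose g maximizing |χ_i| on the compact set {t ∈ T_i : ‖t‖ ≤ r}. Lemma 5 gives |A∖A_{[g]}| ≤ 4qr|A|. For |s| ≤ 1 the set A_{[g]} lies in both g^sA and g^{−s}A, so ‖g^s‖ ≤ 4qr.

Let t ∈ T_i with ‖t‖ ≤ r. By the choice of g, there is |s| ≤ 1 with χ_i(t) = sχ_i(g). Then t = hg^s, where h ∈ T_{i−1} and ‖h‖ ≤ r′ := 5qr. Apply the induction hypothesis with r′ to obtain P_{i−1}, and set P_i = P_{i−1}[g]. This product contains every such t.

The set S = A_{P_{i−1}} ⊂ A satisfies ρ(A,S) ≤ C_{i−1}r′ < 1. By the triangle inequality, ρ(S,gS) ≤ 2C_{i−1}r′ + r. Moreover, A_{P_i} is S with the set Y of Lemma 5 removed. Therefore

$$\frac{|A\setminus A_{P_i}|}{|A|}\le C_{i-1}r'+4q(2C_{i-1}r'+r)\le 49q^2C_{i-1}r=C_ir .$$

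This completes the induction. Take θ = C_d. For r ≥ 1/θ the theorem is trivial. Otherwise, ‖t‖ ≤ r implies t⁻¹ ∈ P_d, and so tA ⊃ A_{P_d}. □

### The upper bounds

Affine maps preserve degree, so we may assume that the true pose is the identity. Let μ be uniform on A. A pose g is consistent exactly when the data miss its *error set* A∖gA. Applying (1) to the error sets of measure above ε gives, for every G,

$$N_{\rm con}\le \big(D\Lambda+c\ln(km\Lambda/\delta)\big)/\epsilon . \tag{2}$$

This is the upper bound in part 4.

For the other parts, call g *bad* if ‖g‖ > ε and |det g| ≤ 1+ε². The error set of a bad pose satisfies

$$\mu(A\setminus gA)\ge 1-(1-\|g\|)(1+\epsilon^2)\ge(1-\epsilon)\|g\| . \tag{3}$$

It suffices to show that, with probability at least 1−δ, no bad pose is consistent. When G preserves volume, this is the event in the definition of N_con.

In general, let v be the infimum of |det g| over the consistent poses. The interpreter returns a consistent pose with |det g| ≤ (1+ε²)v, or any consistent pose if v = 0. The choice can be made semi-algebraically, and hence measurably. If no bad pose is consistent, then 1−ε ≤ v ≤ 1. The returned pose then has |det g| ≤ 1+ε² and is not bad, so ‖g‖ ≤ ε.

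For u ∈ K, let W_u(r) be the union of the error sets of all g ∈ uT with ‖g‖ ≤ r. We claim that

$$\mu(W_u(r))\le5\theta r . \tag{4}$$

We may assume that r ≤ 1/2 and that some g₀ ∈ uT has ‖g₀‖ ≤ r. Every other such pose is g₀t, with t ∈ T and ‖t‖ ≤ 2r. Let A° be the intersection of the sets tA over all t ∈ T with ‖t‖ ≤ 2r. Then

$$W_u(r)\subset(A\setminus g_0A)\cup g_0(A\setminus A^\circ).$$

Since |det g₀| ≤ 2, Theorem 2 bounds the measure by r+4θr. This proves (4).

*The case κ = 0.* Here K is finite, and we use the usual division into scales. For j ≥ 0 put p_j = 2^{j−1}ε and y_j = Np_j. Consider the bad poses with 2p_j < ‖g‖ ≤ 4p_j. By (3), their error sets have measure at least p_j. By (4), they all lie in one set of measure at most cθp_j.

Among the M ≤ 2y_j²/p_j points of Lemma 1, the number Z falling in that set is binomial with mean at most cθy_j². The expected number of traces is therefore at most

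$$(2km)^c\,\mathbb E(Z+1)^D\le(2km)^c(\mathbb EZ+D+1)^D .$$

By Lemma 1, one of these poses is consistent with probability at most (2km·y_j)^c e^{−y_j}. The sum over j is at most δ once Nε ≥ c ln(km/δ), for a large enough c.

*The case κ ≥ 1.* Put

$$N=\lceil(\kappa\Lambda+(2\kappa+4D+1)\ln\Lambda)/\epsilon\rceil,\qquad r=\epsilon\Lambda .$$

The bad poses with ‖g‖ > r have error sets of measure at least r/2. Since Nr/2 ≥ Λ²/2, bound (1) shows that one of them is consistent with probability o(1).

To the remaining bad poses apply Lemma 1 with p = (1−ε)ε, so that M = O(Λ²/ε). We must count the traces of their error sets.

By Fact 3, the relation x ∈ W_u(r) is definable in x, r, u and the coefficients describing A. Regard x, r and the coefficients together as the point, and u ∈ K as the parameter. There are finitely many Boolean forms of degree (k,m). Hence {W_u(r) : u ∈ K} has O(M^κ) traces on any 2M points, uniformly in A and r.

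By (4), Mμ(W_u(r)) = O(Λ³). Take ℓ = Λ⁴ in Lemma 2. Except with probability O(M^κe^{−ℓ/6}), every W_u(r) contains fewer than ℓ of the M points. In that event, the trace of an error set is specified by a trace of some W_u(r) containing it, together with one of O(ℓ^D) traces on the points of the latter. The expected number of traces is thus

$$O(M^\kappa\ell^D)+O(M^{\kappa+D}e^{-\ell/6})=O(\epsilon^{-\kappa}\Lambda^{2\kappa+4D}).$$

Lemma 1 bounds the failure probability by O(1/Λ). This proves all the upper bounds in Theorem 1.

### An object with a slit

Write x = (x′,x_n), and let

$$\psi(x')=\sum_{i<n}(x_i^4+x_i^2),\qquad F=\{x:\ |x'|\le1,\ |x_n-\psi(x')|\le w\}.$$

Fix an open ball B about the origin containing the 3-neighborhood of F for all w ≤ 1. Choose w so that |F| = ε(1+1/Λ)|B|. Thus w = O(ε).

**Lemma 6.** *Let Q be a Lie group of affine maps, of dimension e ≥ 1. For small ε, it contains elements v₁,…,v_J within distance Λ⁻² of the identity, with J ≥ ε^{−e}Λ^{−O(1)}, such that |v_iF ∩ v_jF| = O(εΛ⁻⁴) for i ≠ j.*

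**Proof:** Put φ(x) = x_n−ψ(x′). For an affine map v, put R_v(x′) = φ(v(x′,ψ(x′))). This is a polynomial of degree at most 16, and it vanishes identically when v = 1. Its derivative at v = 1, in the direction of the affine field ξ(x) = Xx+b, is

$$\xi_n(x',\psi(x'))-\sum_{i<n}(4x_i^3+2x_i)\,\xi_i(x',\psi(x')).$$

Suppose this polynomial is zero, and let i,j < n. Comparing terms gives, in turn:

- in degree 7, X_{in} = 0;
- in degree 4, X_{ij} = 0 for i ≠ j, and X_{nn} = 4X_{ii};
- in degree 3, b_i = 0;
- in degree 2, X_{nn} = 2X_{ii}, so that both vanish;
- in degrees 1 and 0, X_{nj} = b_n = 0.

The derivative is therefore injective. For v near the identity, the maximum of |R_v| on the unit ball is at least a positive constant times dist(v,1).

If x and vx both lie in F, then |R_v(x′)| = O(w). The Remez inequality (Brudnyi and Ganzburg 73) states that a nonzero polynomial of degree at most 16 has absolute value below τ times its maximum on only a fraction O(τ^{1/16}) of a ball. Hence

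$$|F\cap v^{-1}F|=O\big(w\,(w/{\rm dist}(v,1))^{1/16}\big).$$

Choose the v_j to be a maximal εΛ⁶⁴-separated subset of the Λ⁻²-neighborhood of the identity in Q, and apply this estimate to v = v_j⁻¹v_i. □

### The lower bounds

*Part 1.* Choose affine coordinates in which K is orthogonal. Let A = B∖F, which has degree (4,4), and apply Lemma 6 to Q = K. The resulting instances are A_j = B∖F_j, where F_j = v_jF. Each F_j occupies a fraction p = ε(1+1/Λ) of B.

Put L = ⌈3Λ⌉. Suppose a set H is within ε of L+1 of these instances, renumbered A₀,…,A_L, and let U = F₁∪…∪F_L. Since A_j avoids F_j, the uniform distribution on H gives F_j mass at most ε. It therefore gives U mass at most Lε. But the uniform distribution on A₀ gives U mass at least

$$Lp-O(L^2\epsilon\Lambda^{-4})\ge L\epsilon+3\epsilon-o(\epsilon).$$

This contradicts ρ(A₀,H) ≤ ε. Lemma 4 now yields N_opt ≥ (κΛ−O(ln Λ))/ε.

*Part 2.* Put J = (k−1)⌊m/2⌋ and s = 3ε, so that Js ≤ 1. The set

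$$A_0=\{|x'|\le1\}\times\bigcup_{i=0}^{J-1}[i+s,\,i+1]$$

has degree (k,m). Consider its translates by js along the last axis, for 0 ≤ j < J. A translate by any t ∈ [s,1−s] covers the J intervals (i,i+s), 1 ≤ i ≤ J, which A₀ omits. So our translates are at pairwise distances above 2ε. Each occupies a fraction at least (1−s)/(1+s) > 1−6ε of their union.

To transfer this to G, take a nontrivial one-parameter subgroup g^t. Choose affine coordinates in which its velocity at the origin is the last unit vector e_n. As λ → 0, the map x ↦ λ⁻¹g^{λt}(λx) tends to the translation by te_n. For small λ, the instances g^{λjs}(λA₀) therefore satisfy the same strict inequalities.

Lemma 4 with L = 1 gives (1−6ε)^{−N} ≥ 3J/4. Also, two of these instances have distance at most 7ε, so the laws of their samples have common mass at least (1−7ε)^N. No output is correct for both, which forces (1−7ε)^N ≤ 2δ. The two inequalities give the lower bound.

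*Part 3.* When G preserves volume, E = ρ on pairs of instances. Hence N_con ≥ N_opt.

*Part 4.* We attach to the ball a miniature which, after magnification, covers the ball except for a slit. Let B′ be the ball concentric with B of twice the radius. Since G does not preserve volume, some h ∈ G has |h⁻¹B′| ≤ ε². The object

$$A=(B\cup h^{-1}B')\setminus h^{-1}F$$

has degree (5,4), and differs from B in volume at most ε².

Apply Lemma 6 to Q = G. For small ε we have v_jF ⊂ B ⊂ v_jB′. Thus the instance v_jhA contains B∖v_jF and is disjoint from v_jF. Its error set differs from v_jF in volume at most ε².

Since det v_j = 1+O(Λ⁻²), these error sets have measures in (ε, ε(1+2/Λ)]. Their pairwise intersections have measure O(εΛ⁻⁴). Take N = ⌊(DΛ−C ln Λ)/ε⌋ with a large constant C. By Lemma 3, with probability tending to 1 one of the error sets is missed. The corresponding pose is consistent and has error above ε. This completes the proof of Theorem 1. □

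### Extended boundaries

**Corollary 1.** *Let the features come from the extended boundary of a nonempty bounded model of degree (k,m) in ℝⁿ. Under translations, N_con ≤ c ln(km/δ)/ε. Under rigid motions, if k and m exceed a constant depending on n, both N_con and N_opt equal*

$$\Big(\tfrac{n(n-1)}2\,\Lambda+O(\ln\Lambda)\Big)\Big/\epsilon .$$

**Proof:** Taking the extended boundary commutes with isometries. By Fact 1 it produces a solid object of degree ((2km)^c,(2km)^c), so the upper bounds proved above apply.

For the lower bound we show that B∖F is an extended boundary. The complement of F is the union of three smooth domains, whose boundaries have curvature bounded independently of w near B. Also, F stays away from ∂B. Hence B∖F is a union of open balls of some radius Δ₀ independent of w.

Let A⁻ be the compact set of centers of all open Δ₀-balls contained in B∖F. Fix a finite grid that comes within Δ₀/2 of every point of B. Obtain V from A⁻ by deleting the grid points in its interior. Then ∂V consists of ∂A⁻ and the deleted points, and its Δ₀-neighborhood is B∖F. By Fact 1, V has bounded degree. Rescaling by Δ/Δ₀ finishes the proof. □

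## Localization from a perspective projection

### The imaging model

Write points of space as (ζ,Z) ∈ ℂ×ℝ. The focal point is the origin, and (ζ,Z) projects to fζ/Z. A pose is a rigid motion placing the closure of the bounded model V in the half-space Z > 0.

Following Lindenbaum and Ben-David, the contour generator consists of the boundary points that lie on two of the defining surfaces, or at which the viewing ray is tangent to one of them. The observable object is the Δ-neighborhood of its projection, assumed nonempty. The next theorem holds whether or not hidden points are removed.

**Theorem 3.** *For all f, Δ > 0 and an absolute constant c, the models of degree (k,m) satisfy*

$$N_{\rm con}\le\big(6\Lambda+c\ln(km\Lambda/\delta)\big)/\epsilon .$$

*If k ≥ 12 and m ≥ 2, then also N_con ≥ (6Λ−O(ln Λ))/ε as ε → 0.*

**Proof:** Membership of an image point in the observable object is a first-order condition with O(k) polynomials of degree O(m) in boundedly many variables. The rigid motions form an algebraic set of dimension 6. Fact 1 gives at most (2km)^c M⁶ traces, and (1) gives the upper bound.

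For the lower bound we build three markers, each leaving a circular slit in the image. We then use the classical observation, familiar from three-point pose estimation (Fischler and Bolles 81), that three image positions account for all six parameters of a pose.

*The model.* Choose units with Δ = 1. Let ξ₁, ξ₂, ξ₃ be the cube roots of unity, and put

$$R=\max(f,\epsilon^{-2}),\quad H=fR/\epsilon,\quad w=\tfrac{31}{12}\,\epsilon(1+1/\Lambda),\quad z_j=R\xi_j+\tfrac32 .$$

The model is a wire frame made of ten circles:

- in the plane Z = f, a circle of radius 1/2 about 0;
- in the same plane, for each j, a *marker* consisting of circles of radii 1/2 and 5/2+w about z_j;
- in the plane Z = H, for each j, a circle of radius H/f about 2HRξ_j/f.

It is described by two planes and ten spheres, and is its own contour generator. Removing hidden points does not change its projection.

The true pose is the translation by H along the optical axis. The last three circles then project to circles of radius 1/2 about the points Rξ_j. The other seven project within 2ε of the origin. The true observable object Ω thus consists of three discs Ω_j of radius 3/2 about the points Rξ_j, and a set lying between the discs of radii 1−2ε and 1+2ε about 0. Its area is 31π/4+O(ε).

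*The competing poses.* For a, γ ∈ ℂ and b, ω ∈ ℝ, the field

$$\dot\zeta=Ra+i\omega\zeta+(f/R)\gamma Z,\qquad \dot Z=fb-(f/R)\,{\rm Re}(\bar\gamma\zeta)$$

has a skew-symmetric linear part, and so generates rigid motions. In the coordinates ξ = ζ/R and η = Z/f, with ν = (f/R)² ≤ 1, it becomes

$$\dot\xi=a+i\omega\xi+\nu\gamma\eta,\qquad\dot\eta=b-{\rm Re}(\bar\gamma\xi), \tag{5}$$

and the projection is Rξ/η. At a point with |ξ| = η = 1, the velocity of ξ/η is

$$\big(a+(\nu+\tfrac12)\gamma\big)+(i\omega-b)\,\xi+\tfrac12\bar\gamma\,\xi^2 .$$

This is an arbitrary complex quadratic. Given d₁, d₂, d₃ ∈ ℂ of modulus at most Λ⁻², interpolation provides parameters of size O(Λ⁻²) for which its value at ξ_j is d_j.

Apply the flow to the untranslated model for time 1/R. The coefficients in (5) are O(Λ⁻²), so the model stays in front of the camera, and:

- each image point of marker j moves by d_j+O(1/R), since it starts at (ξ,η) = (ξ_j+O(1/R), 1);
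- each image point of the central circle moves by O(Λ⁻²), so the neighborhood of this circle covers the central part of Ω;
- the three remaining circles start at (ξ,η) = (H/f)(2ξ_j+O(1/R), 1), so they project within O(1) of the points 2Rξ_j, far from Ω.

Before the motion, marker j covers the open disc of radius 7/2 about z_j, except for the slit 3/2 ≤ |x−z_j| ≤ 3/2+w. The disc Ω_j lies within distance 3 of z_j. For a suitable constant C₁, the error set of the new pose is therefore contained in the union of the three sets

$$F_j(d_j)=\{x\in\Omega_j:\ \tfrac32-C_1/R\le|x-z_j-d_j|\le\tfrac32+w+C_1/R\},$$

and it fills this union up to area O(1/R) = O(ε²).

The circle of radius 3/2 about z_j meets Ω_j in an arc of length π. So F_j(d_j) has area πw(1+O(Λ⁻²)), which is a fraction (ε/3)(1+1/Λ+O(Λ⁻²)) of Ω. For small ε, every competing pose has error above ε.

*Finding empty slits.* For each j, let d_j range over a grid of spacing τ = εΛ⁸ in the disc of radius Λ⁻². This gives at least ε⁻²Λ^{−O(1)} slits.

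Subtracting the squared distances to two centers shows that the intersection of two of these slits lies in a strip of width O(w/τ). A strip of width s meets each circle of the annulus in length O(√s). The intersection thus has area O(w√(w/τ)) = O(εΛ⁻⁴).

Take N = ⌊(6Λ−C ln Λ)/ε⌋ with C large, and apply Lemma 3 with p = (ε/3)(1+2/Λ) to each j separately. With probability tending to 1, each of the three discs contains a slit F_j(d_j) with no feature in it. The pose belonging to these d₁, d₂, d₃ is consistent and has error above ε. □

When f/Δ is fixed, this construction uses a field of view that widens as ε decreases. When f/Δ ≥ ε⁻², it fits in a fixed field of view.

## Conclusion

Under a semi-algebraic group of affine maps, the leading cost of localization is ε⁻¹ ln(1/ε) features for each rotational degree of freedom. The other parameters do not contribute, because the nearly correct poses in a triangular group share a common core. An interpreter that accepts any consistent pose keeps this saving when the group preserves volume, and otherwise pays for every parameter. Preferring the smallest consistent instance restores the saving.

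For perspective images of 3D objects, the number of features that Lindenbaum and Ben-David bounded is (6+o(1)) ε⁻¹ ln(1/ε), and the complexity of the object affects only lower order terms. We have not determined how much the best interpreter can save in that model.
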